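\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dv}{\operatorname{div}}

\title{Configurational Thermostats That Beat the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a time average computed by a thermostat or a Markov chain normally decays like $n^{-1/2}$, where $n$ is the number of force evaluations. We construct a sampler for which it decays like $n^{-1}$. It combines a first order thermostat, with countably many auxiliary variables, and a randomized splitting scheme. Each step uses one force evaluation and one force-free differential equation, which we take to be solved exactly. Given a bound on the size of the force, the scheme preserves the Gibbs distribution at every stepsize, even under unbiased noise of unknown, position-dependent law.

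For a smooth potential on a torus and a clean gradient, an equilibrium trajectory estimates every smooth observable with root mean square error $O(1/n)$. A variant keeps this rate when each step sees only one term of a finite sum of smooth forces, while general noise adds an explicit term of order $n^{-1/2}$. On $\R^d$, for a clean and bounded force and observables in the Stein class of a Gaussian kernel, the rate $1/n$ holds from any start of finite relative entropy, with explicit constants and no convexity or mixing assumption. With a clean gradient, adding the thermostat to a Markov chain that has a spectral gap makes the asymptotic variance of every square integrable observable vanish. On the torus this combination also attains the optimal rate $n^{-1/2-r/d}$ of randomized integration for Sobolev regularity $r<d/2$.
\end{abstract}

\section{Introduction}

Thermostats are used in molecular simulation and Bayesian inference to compute averages with respect to a density $\pi\propto e^{-U}$ from evaluations of the force $F=-\nabla U$. Their efficiency is measured by the error in these averages for a given number $n$ of force evaluations. The error has three sources:
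\begin{itemize}
\item bias caused by the finite stepsize;
\item bias and variance caused by noise in the force;
\item the sampling error of the trajectory itself, of order $n^{-1/2}$.
\end{itemize}
Much effort has gone into the first two. The third is usually accepted as the price of sampling, and one tries only to improve its constant.

In this article we show that feedback control can change the exponent. We construct a Markov process which preserves $\pi$ exactly and whose plain time averages have sampling error $O(1/n)$. A single trajectory does this for a whole class of observables, which for a smooth periodic potential contains all smooth functions. We count force evaluations and not operations on the auxiliary variables. One substep is an ordinary differential equation that does not involve the force, and we assume that it is solved exactly.

\subsection{Thermostats}

Let $\Omega$ be $\R^d$ or the torus $\T^d=(\R/2\pi\mathbb{Z})^d$. Let $U\in C^1(\Omega)$, with $e^{-U}$ integrable and the temperature set to one. We write $\pi(f)$ for the average of $f$.

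Our starting point is Proposition~1 of Leimkuhler and Shang~\cite{LS16}. It states that the first order system
\begin{equation}\label{eq:LS}
 \dd q=-\xi\nabla U(q)\,\dd t+\sigma\,\dd W ,\qquad
 \dd\xi=\chi(q)\,\dd t ,\qquad \chi=|\nabla U|^2-\Delta U ,
\end{equation}
preserves the product of $\pi$ and a Gaussian law for $\xi$, whatever the value of $\sigma$. Those authors set~\eqref{eq:LS} aside, because it needs the force and the noise separately. They turned instead to the adaptive Langevin thermostat~\cite{JL11,Ding14}.

The system has another property. The integral $\int_0^T\chi(q_t)\,\dd t$ equals $\xi_T-\xi_0$, which in equilibrium is a difference of two Gaussian variables of unit variance. The time average of this one observable therefore converges like $1/T$.

To extend this to all smooth observables we attach a thermostat variable to each member of a basis of vector fields. Control laws built from general vector fields go back to Kusnezov, Bulgac, and Bauer~\cite{KBB90}. The difficulty is to keep the property with finitely many force evaluations. A standard integrator loses the invariant measure, which is what keeps the auxiliary variables bounded. A Metropolis correction reverses the sign of $\xi$ at each rejection, which destroys the identity $\int_0^T\chi\,\dd t=\xi_T-\xi_0$. The splitting method of Section~\ref{sec:methods} retains both the measure and the identity.

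\subsection{Noisy Gradients}

One force evaluation at $q$ returns $\tilde F(q,\omega)$. Here $\omega$ has a law $K$ on a Polish space, $\tilde F$ is jointly measurable, and
\begin{equation}\label{eq:noise}
 \int\tilde F(q,\omega)\,K(\dd\omega)=F(q)\quad\text{for all }q,
 \qquad \int|\tilde F|^2\,\dd\pi\,\dd K<\infty .
\end{equation}
The covariance matrix $\Sigma(q)$ of $\tilde F(q,\cdot)$ is unknown. The gradient is \emph{clean} if $\tilde F=F$. When a dataset is subsampled, $\omega$ is the index of the subset.

Stochastic gradient Langevin dynamics~\cite{WT11} is biased at a fixed stepsize. Adaptive Langevin dynamics compensates for a constant covariance~\cite{LS16,LSS20}, and its remaining bias is quantified in~\cite{SS21}. Recent work gives second order noise corrections~\cite{YWLK26} and high accuracy samplers for light-tailed noise~\cite{CCDR26}. Piecewise deterministic samplers~\cite{BVD18,BFR19} have no bias at all when a bound on $\tilde F$ is known. All of these address the law of the samples, and the error bounds that they give for averages are of order $n^{-1/2}$ at best. From~\cite{BVD18,BFR19} we borrow the principle that a condition for invariance which is linear in the force survives unbiased noise.

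\subsection{Sampling Methods beyond the Monte Carlo Rate}

The closest dynamical antecedents are self-repelling diffusions~\cite{TTV12,BCG15,BG17}. Their occupation variables have a Gaussian invariant law, so the mechanism described above is implicit in that work, for the uniform target and in continuous time. On a finite graph, self-repellent random walks~\cite{DHE23} reduce the asymptotic variance by a factor that grows with the strength of the repulsion.

Herding~\cite{CWS10} also keeps a running sum of features bounded. It needs the means of the features and a global optimization at each step, and the hypothesis behind its $1/n$ rate fails in infinite dimensions~\cite{BLO12}. Stein points~\cite{CMGBO18} remove the need to know the means, with guarantees of order $n^{-1/2}$ up to logarithms. In discrepancy theory, online thinning of independent uniform points gives rates close to $1/n$~\cite{DFGR19}, and a Gaussian invariant law is used to balance vectors in~\cite{LSS22}. Markov chains can also be driven by quasi-random inputs~\cite{OT05}.

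A different approach is to reweight a given sample afterwards, by control functionals or Stein importance sampling~\cite{OGC17,OCBG19,LL17,HSR20,LZ21}. These methods solve a linear system or a quadratic program in the $n$ weights. They beat $n^{-1/2}$, and for very smooth integrands they can beat $1/n$. Their guarantees presuppose an independent or suitably ergodic input. We know of no earlier Markov sampler for a general unnormalized density on a continuous space which is exact, uses finitely many force evaluations, and has time averages with a proved $1/n$ rate on a dense class of observables.

Section~\ref{sec:thermostat} introduces the thermostat. Section~\ref{sec:methods} defines the splitting method, proves that it is exact, and establishes the main error bound (Theorem~\ref{thm:error}). Section~\ref{sec:applications} applies the bound to periodic systems, to general observables, and to subsampled data. Section~\ref{sec:conclusions} discusses the scope of the results.

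\section{Configurational Thermostats for Noisy Gradients}
\label{sec:thermostat}

For a $C^1$ vector field $v$, define the Stein operator
\[
 \St v=\dv v+F\cdot v=\pi^{-1}\dv(\pi v) .
\]
Fix a finite or countable family of known $C^1$ vector fields $(e_j)_{j\in J}$. To each we attach a variable $\xi_j$ and the control law
\begin{equation}\label{eq:control}
 \chi_j(q,\omega)=\dv e_j(q)+\tilde F(q,\omega)\cdot e_j(q) .
\end{equation}
The thermostat is
\begin{equation}\label{eq:ode}
 \dot q=u_\xi(q):=\sum_j\xi_je_j(q) ,\qquad \dot\xi=\chi(q,\omega) .
\end{equation}
Thermal masses are absorbed in the normalization of the $e_j$. Let $\gamma$ be the law of independent standard normal variables $(\xi_j)$, and put
\[
 m=\pi\otimes K\otimes\gamma ,\qquad
 a(q,\omega,\xi)=\sum_j\xi_j\chi_j(q,\omega) .
\]
We write $|\cdot|$ for the norm of $\ell^2=\ell^2(J)$ as well as for that of $\R^d$.

Three features of~\eqref{eq:ode} guide what follows.
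\begin{enumerate}
\item[(i)] The single field $e=-\nabla U$ gives the control law of~\eqref{eq:LS}. With known fields instead, the force appears only in the control law, and it does so linearly. This removes the obstacle to first order dynamics noted in~\cite{LS16}.
\item[(ii)] One force evaluation determines all the $\chi_j$.
\item[(iii)] The motion of $q$ has divergence $\St u_\xi$ with respect to $\pi$, and the motion of $\xi$ has divergence $-a$ with respect to $\gamma$. The two cancel on average over $\omega$.
\end{enumerate}

The general theory uses only the following properties, which we assume throughout.

\begin{assumption}\label{ass}
We have $\int|\chi|^2\,\dd\pi\,\dd K<\infty$. There is a measurable linear subspace $X\subset\R^J$ with $\gamma(X)=1$ such that, for every $\xi\in X$:
\begin{enumerate}
\item[(a)] the series $u_\xi$ converges in $C^1_{\rm loc}$, and its sum grows at most linearly;
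\item[(b)] the series $a(q,\omega,\xi)$ converges for all $(q,\omega)$, and $\int a(q,\omega,\xi)\,K(\dd\omega)=\St u_\xi(q)$.
\end{enumerate}
\end{assumption}

If $x\in\ell^2$, the Cameron--Martin theorem gives $\gamma(X+x)=1$. Thus $X$ meets $X+x$, and so $\ell^2\subset X$.

For the control law~\eqref{eq:control}, property (b) follows from (a). The moment condition then follows from~\eqref{eq:noise} whenever
\[
 b_0^2=\sup_q\sum_j|e_j(q)|^2
 \qquad\text{and}\qquad
 b_1^2=\sup_q\sum_j(\dv e_j(q))^2
\]
are finite. We use two infinite families.

\medskip\noindent\emph{Fourier family on $\T^d$.}
Let $(\phi_k)_{k\in\mathbb{Z}^d}$ be the real orthonormal trigonometric basis. Let $\langle k\rangle=(1+|k|^2)^{1/2}$ and $\|g\|_{H^s}^2=\sum_k\langle k\rangle^{2s}|g_k|^2$. For a fixed $s>d/2+1$, take the fields $\langle k\rangle^{-s}\phi_k\varepsilon_i$, where $\varepsilon_1,\dots,\varepsilon_d$ are the coordinate vectors. Every field $v\in H^s$ equals $u_x$ for some $x$ with $|x|=\|v\|_{H^s}$.

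\medskip\noindent\emph{Gaussian kernel family on $\R^d$.}
Take an orthonormal basis of the reproducing kernel Hilbert space $\mathcal{H}$ of vector fields with kernel $e^{-|q-q'|^2/2}I$. Then $b_0^2=b_1^2=d$, and every $v\in\mathcal{H}$ equals $u_x$ for some $x$ with $|x|=\|v\|_{\mathcal{H}}$.

\medskip
In both cases $u_\xi$ is the expansion of a stationary Gaussian field with $C^1$ paths. It therefore converges almost surely in $C^1_{\rm loc}$ by the It\^o--Nisio theorem~\cite{Bog98}. On $\R^d$, the suprema of $|u_\xi|$ over unit cubes are identically distributed with Gaussian tails, and the Borel--Cantelli lemma gives the growth bound. Assumption~\ref{ass} thus holds for both families.

\section{Numerical Methods for Configurational Thermostats}
\label{sec:methods}

We split~\eqref{eq:ode} into two parts,
\[
 \frac{\dd}{\dd t}\begin{bmatrix}q\\ \xi\end{bmatrix}
 =\underbrace{\begin{bmatrix}u_\xi(q)\\0\end{bmatrix}}_{\rm A}
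 +\underbrace{\begin{bmatrix}0\\ \chi(q,\omega)\end{bmatrix}}_{\rm D} ,
\]
and run them alternately for random durations. Splitting with independent exponential durations is studied in~\cite{AMM23}. Here neither part preserves the measure, so we let the durations compensate for the two divergences.

Fix a stepsize $h>0$. We call a measurable function $\lambda(q,\omega,\xi)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
 \lambda\ge\max\{1/h,\,-a\} ,\qquad \bar\lambda:=\int\lambda\,\dd m<\infty ,
\end{equation}
and we put $\Lambda(q,\xi)=\int\lambda\,\dd K$. Fix also a rate $\rho\ge0$ and a Markov kernel $P$ that preserves $\pi$. The identity kernel is allowed. The process $Z_t=(q_t,\omega_t,\xi_t)$ consists of three operations.
\begin{enumerate}
\item[D.] Between jumps, $(q,\omega)$ is constant and $\dot\xi=\chi(q,\omega)$.
\item[A.] At rate $\lambda+a$, the following jump occurs. With $\xi$ fixed, solve $\dd q/\dd s=u_\xi(q)$ in an auxiliary time $s$, and stop at rate $\Lambda(q,\xi)$. At the point reached, draw $\omega$ from $\lambda K/\Lambda$ and evaluate the force.
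\item[O.] At the times of an independent Poisson process of rate $\rho$, replace $q$ by a draw from $P(q,\cdot)$. Then draw $\omega$ from $K$ and evaluate the force.
\end{enumerate}
The time $t$ advances only during D. The estimator is the time average
\[
 \hat f_T=\frac1T\int_0^Tf(q_t)\,\dd t ,\qquad
 \Err_T(f)=\big(\E|\hat f_T-\pi(f)|^2\big)^{1/2} .
\]
It is a finite sum over the visited points. Their weights are the holding times, which are positive and do not depend on $f$.

\medskip\noindent\emph{The standard scheme.}
Suppose that a bound $|\tilde F(q,\omega)|\le L(q)$ is known, with $L\in L^2(\pi)$, and that $b_0,b_1<\infty$. With the control law~\eqref{eq:control}, take
\begin{equation}\label{eq:rate}
 \lambda=\frac1h+|\dv u_\xi(q)|+L(q)|u_\xi(q)| ,
 \qquad\text{so that}\qquad
 \bar\lambda\le\frac1h+b_1+b_0\,\pi(L) .
\end{equation}
This rate is admissible and does not involve $\omega$. Step A therefore needs no information about the force until it stops, and then makes one ordinary evaluation.

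\medskip\noindent\emph{The constant rate scheme.}
A simpler version needs no bound $L$. It jumps at rate $(1/h+a)_+$, runs A for an exponential time of mean $h$, and draws $\omega$ from $K$. For $\rho=0$, one step reads
\begin{align*}
 \chi^{(k)}&=\chi(q^{(k)},\omega^{(k)}) ,\qquad c=1/h+a(q^{(k)},\omega^{(k)},\xi^{(k)}) ,\\
 \tau_k&=\Big(\sqrt{c_+^2+2|\chi^{(k)}|^2E_k}-c\Big)\big/|\chi^{(k)}|^2 ,\\
 \xi^{(k+1)}&=\xi^{(k)}+\tau_k\chi^{(k)} ,\\
 q^{(k+1)}&=\text{the flow of }u_{\xi^{(k+1)}}\text{ from }q^{(k)}\text{ for time }hE_k' .
\end{align*}
Here $E_k,E_k'$ are independent standard exponential variables, and $\tau_k=hE_k$ if $\chi^{(k)}=0$. This version is only approximately invariant, and we treat it in Section~\ref{sec:unbounded}.

\subsection{Invariant Distribution}

\begin{theorem}\label{thm:invariant}
Under Assumption~\ref{ass}, for every $h>0$ and every admissible $\lambda$, the process is defined for all time from $m$-almost every state, and it preserves $m$. Started from $m$, it makes on average $1+(\bar\lambda+\rho)T$ force evaluations up to time $T$, apart from any made inside $P$.
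\end{theorem}

Steps A and D are both covered by the following lemma.

\begin{lemma}\label{lem:flow}
Let $(\Theta_t)_{t\in\R}$ be a measurable flow on a probability space with measure $\nu$. Let $\alpha,\beta\ge0$ have the same finite integral, let $\alpha-\beta$ be continuous along orbits, and let one of $\alpha,\beta$ be bounded below by $1/h$. Suppose that, for all $t\ge0$ and all measurable $\varphi\ge0$,
\begin{equation}\label{eq:jacobian}
 \int\varphi(\Theta_tz)\exp\Big(\int_0^t(\alpha-\beta)(\Theta_sz)\,\dd s\Big)\nu(\dd z)=\int\varphi\,\dd\nu .
\end{equation}
Start a particle from the measure $\alpha\nu$, move it with the flow, and stop it at rate $\beta$. Then it stops almost surely, its mean occupation measure is $\nu$, and its final position is distributed according to $\beta\nu$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:jacobian} to $\varphi=\alpha+\beta$ and integrate over bounded intervals of $t$. This shows that both rates are locally integrable along almost every forward orbit. The same holds for whole orbits, since~\eqref{eq:jacobian} implies that $\Theta_t$ and its inverse preserve null sets.

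The mean occupation measure integrates $\varphi\ge0$ to
\[
 \int_0^\infty\!\!\int\alpha(z)\,e^{-\int_0^t\beta(\Theta_sz)\dd s}\,\varphi(\Theta_tz)\,\nu(\dd z)\,\dd t .
\]
Write $-\beta=(\alpha-\beta)-\alpha$ and use~\eqref{eq:jacobian} with $y=\Theta_tz$. The expression becomes
\[
 \int\varphi(y)\int_0^\infty\alpha(\Theta_{-t}y)\,e^{-\int_0^t\alpha(\Theta_{-s}y)\dd s}\,\dd t\,\nu(\dd y)
 =\int\varphi\,p\,\dd\nu ,
\]
where $p(y)=1-\exp(-\int_0^\infty\alpha(\Theta_{-s}y)\,\dd s)\le1$. The occupation measure is thus $p\nu$, and the stopped particles are distributed according to $\beta p\nu$.

If $\alpha\ge1/h$, then $p=1$. The stopped mass is then $\int\beta\,\dd\nu=\int\alpha\,\dd\nu$, so the particle stops almost surely. If $\beta\ge1/h$, the particle stops almost surely. Hence $\int\beta p\,\dd\nu=\int\alpha\,\dd\nu=\int\beta\,\dd\nu$, and $p=1$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}]
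First let $\rho=0$. Under $m$ and given $(q,\omega)$, the variable $a$ is centered normal with variance $|\chi|^2$. In particular, $\int a\,\dd m=0$.

\emph{Step D.} Along the flow $\xi\mapsto\xi+t\chi$, the function $a$ becomes $a+t|\chi|^2$. The Cameron--Martin formula
\[
 \int\varphi(\xi+t\chi)\,e^{-ta-t^2|\chi|^2/2}\,\gamma(\dd\xi)=\int\varphi\,\dd\gamma
\]
therefore gives~\eqref{eq:jacobian} with $\nu=m$, $\alpha=\lambda$, and $\beta=\lambda+a$. By Lemma~\ref{lem:flow}, a holding period started from $\lambda m$ has occupation measure $m$ and ends in $(\lambda+a)m$.

\emph{Step A.} Discarding $\omega$ leaves the measure $(\Lambda+\St u_\xi)\,\pi\otimes\gamma$, by Assumption~\ref{ass}(b). The flow $\Theta_t$ of $u_\xi$ is complete by Assumption~\ref{ass}(a), and Liouville's formula gives
\[
 \pi(\Theta_tq)\det\nabla\Theta_t(q)=\pi(q)\exp\int_0^t\St u_\xi(\Theta_sq)\,\dd s .
\]
This is~\eqref{eq:jacobian} with $\nu=\pi\otimes\gamma$, $\alpha=\Lambda+\St u_\xi$, and $\beta=\Lambda$. The flow thus stops in $\Lambda\,\pi\otimes\gamma$. Drawing the new $\omega$ restores $\lambda m$.

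\emph{Continuous time.} We use the usual cycle argument~\cite{Dav93}. Start from the probability measure $\lambda m/\bar\lambda$. By the two steps above, the holding times form a stationary sequence of positive variables, so their sum diverges almost surely. Since $\lambda>0$, there is no explosion from $m$-almost every state.

Let $\tau$ be the first jump time, $(\mathcal{P}_t)$ the transition semigroup, and $\varphi$ a bounded function. The occupation formula and the Markov property give
\[
 m(\mathcal{P}_t\varphi)
 =\bar\lambda\,\E\int_0^\tau\varphi(Z_{s+t})\,\dd s
 =\bar\lambda\,\E\Big(\int_0^\tau+\int_\tau^{\tau+t}-\int_0^t\Big)\varphi(Z_s)\,\dd s .
\]
The last two integrals have equal means, because $Z_\tau$ has the law of $Z_0$. Hence $m(\mathcal{P}_t\varphi)=m(\varphi)$.

Step O preserves $m$, so the case $\rho>0$ follows by conditioning on the Poisson times. In equilibrium, the jumps A occur at mean rate $\int(\lambda+a)\,\dd m=\bar\lambda$, which gives the cost.
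\end{proof}

\subsection{Order of Convergence of Time Averages}

Let $\delta\ge0$ be such that $\langle g,(I-P)g\rangle_{L^2(\pi)}\ge\delta\operatorname{Var}_\pi(g)$ for all $g\in L^2(\pi)$. We say that $P$ has a spectral gap if $\delta$ can be taken positive. For $x\in\ell^2$, define
\[
 V(x)=\int(x\cdot\chi-\St u_x)^2\,\dd\pi\,\dd K .
\]
For the control law~\eqref{eq:control}, this equals $\int u_x^T\Sigma\,u_x\,\dd\pi$, and it vanishes for a clean gradient.

\begin{theorem}\label{thm:error}
Let Assumption~\ref{ass} hold, let $\lambda$ be admissible, and let $Z_0\sim m$. For all $f\in L^2(\pi)$, $x\in\ell^2$, and $T>0$,
\begin{equation}\label{eq:main}
 \Err_T(f)\le\frac{2|x|}{T}+\sqrt{\frac{2V(x)}{\rho T}}
 +\min\bigg\{1,\sqrt{\frac{2}{\rho\delta T}}\bigg\}\,\big\|f-\pi(f)-\St u_x\big\|_{L^2(\pi)} .
\end{equation}
The second term is read as zero if $V(x)=0$, and the minimum as one if $\rho\delta=0$.
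\end{theorem}

The vector $x$ plays no part in the algorithm, so the bound can be optimized separately for each observable. We call the functions $\text{const}+\St u_x$ the \emph{Stein class} of the family. For these, with a clean gradient, only the term $2|x|/T$ remains and step O is not needed.

The proof uses a standard variance inequality of Kipnis--Varadhan type~\cite{KLO12}, which we prove in the form needed. Let $Q$ be the transition operator of step O. Put $\mathcal{D}(g)=\langle g,(I-Q)g\rangle$, with the inner product of $L^2(m)$.

\begin{lemma}\label{lem:KV}
Let $\rho>0$ and $Z_0\sim m$. If $Y\in L^2(m)$ satisfies $\langle Y,g\rangle^2\le\kappa^2\mathcal{D}(g)$ for all $g\in L^2(m)$, then
\[
 \E\Big(\int_0^TY(Z_t)\,\dd t\Big)^2\le\frac{2\kappa^2T}{\rho} .
\]
\end{lemma}

\begin{proof}
The process without step O preserves $m$ and has right continuous paths in the product topology. Its semigroup on $L^2(m)$ is therefore a strongly continuous contraction semigroup, and its generator satisfies $\langle g,\mathcal{L}_0g\rangle\le0$. The full semigroup $(\mathcal{P}_t)$ has the generator $\mathcal{L}=\mathcal{L}_0+\rho(Q-I)$, with the same domain.

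Let $g_t=\int_0^t\mathcal{P}_sY\,\dd s$ and $A=\int_0^T\langle Y,g_t\rangle\,\dd t$. By stationarity, the expectation to be bounded is $2A$. The function $g_t$ lies in the domain of $\mathcal{L}$, and $\dot g_t=\mathcal{L}g_t+Y$. Hence
\[
 0\le\tfrac12\|g_T\|^2\le A-\rho\int_0^T\mathcal{D}(g_t)\,\dd t .
\]
By the hypothesis and the Cauchy--Schwarz inequality,
$A^2\le\kappa^2T\int_0^T\mathcal{D}(g_t)\,\dd t\le\kappa^2TA/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The jumps do not change $\xi$. For finitely supported $x$ we therefore have
\begin{equation}\label{eq:telescope}
 \int_0^Tx\cdot\chi(q_t,\omega_t)\,\dd t=x\cdot\xi_T-x\cdot\xi_0 .
\end{equation}
By Theorem~\ref{thm:invariant}, each term is continuous in $x$ as a map from $\ell^2$ to square integrable random variables. Thus~\eqref{eq:telescope} holds almost surely for every $x\in\ell^2$. Both terms on the right have the law $\mathcal{N}(0,|x|^2)$. Taking expectations shows that $\pi(\St u_x)=0$.

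Put $\zeta=x\cdot\chi-\St u_x$ and $R=f-\pi(f)-\St u_x$. Then
\begin{equation}\label{eq:decomposition}
 T\big(\hat f_T-\pi(f)\big)=(x\cdot\xi_T-x\cdot\xi_0)-\int_0^T\zeta(q_t,\omega_t)\,\dd t+\int_0^TR(q_t)\,\dd t .
\end{equation}
The first term has $L^2$ norm at most $2|x|$, and the last has $L^2$ norm at most $T\|R\|$.

For $g\in L^2(m)$, let $g_1$ be its average over $\omega$, and let $g_2$ be its average over $(q,\omega)$. Since $Qg=Pg_1$,
\[
 \mathcal{D}(g)=\|g-g_1\|^2+\langle g_1,(I-P)g_1\rangle\ge\|g-g_1\|^2+\delta\|g_1-g_2\|^2 .
\]
We have $\int\zeta\,\dd K=0$ and $\pi(R)=0$, so
\[
 \langle\zeta,g\rangle=\langle\zeta,g-g_1\rangle ,\qquad
 \langle R,g\rangle=\langle R,g_1-g_2\rangle .
\]
If $\rho>0$, Lemma~\ref{lem:KV} applies to $\zeta$ with $\kappa^2=V(x)$. If also $\delta>0$, it applies to $R$ with $\kappa^2=\|R\|^2/\delta$. The triangle inequality in~\eqref{eq:decomposition} gives~\eqref{eq:main}.
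\end{proof}

The exponent $1$ is the best possible for the time averages of a stationary jump process. Indeed, stationarity gives
\[
 s\,\Err_s(f)\le(T+s)\,\Err_{T+s}(f)+T\,\Err_T(f) ,
\]
and the left side is positive for small $s$ if $f$ is bounded and nonconstant. A reversible process cannot improve on the exponent $1/2$, since its autocovariances are nonnegative and $T\Err_T(f)^2$ is then nondecreasing.

\subsection{Starting away from Equilibrium}

For the Stein class no equilibration period is needed, however slowly the system mixes.

\begin{theorem}\label{thm:cold}
Consider the standard scheme with a clean gradient, a constant bound $|F|\le L$, and $\rho=0$. Put $B=b_1+Lb_0$ and $h=1/B$. Let $q_0\sim\mu$ and $\xi_0\sim\gamma$ be independent, with $H=\mathrm{KL}(\mu\,|\,\pi)<\infty$. Given $n\ge1$, put
\[
 T=\frac{n}{B(3+2\sqrt{2H})} .
\]
Then the scheme makes on average at most $n+1$ force evaluations up to time $T$. For every $f=\pi(f)+\St u_x$ with $x\in\ell^2$,
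\[
 \Err_T(f)\le\frac{(2+\sqrt{2H})\,|x|}{T}\le\frac{11(1+H)B\,|x|}{n} .
\]
For the Gaussian kernel family on $\R^d$, we have $B=(1+L)\sqrt d$ and $|x|=\|u_x\|_{\mathcal{H}}$.
\end{theorem}

\begin{proof}
Since $m$ is invariant, the law of $Z_t$ has relative entropy at most $H$ with respect to $m$. For $x\ne0$, the law of $x\cdot\xi_T/|x|$ thus has relative entropy at most $H$ with respect to $\mathcal{N}(0,1)$. By Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$~\cite{Tal96}, this variable has $L^2$ norm at most $1+\sqrt{2H}$. Identity~\eqref{eq:telescope} remains valid by absolute continuity, and this gives the first bound. The second follows from $(2+y)(3+2y)\le11(1+y^2/2)$ with $y=\sqrt{2H}$.

For the cost, let $G=|\dv u_\xi(q)|+L|u_\xi(q)|$. At fixed $q$, this function has mean at most $B$ under $\gamma$, and it is $B$-Lipschitz along $\ell^2$. Gaussian concentration gives $\int e^{\theta G}\,\dd m\le e^{\theta B+\theta^2B^2/2}$ for $\theta>0$. By the variational formula for relative entropy,
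\[
 \E\,G(Z_t)\le\inf_{\theta>0}\big(B+\theta B^2/2+H/\theta\big)=B(1+\sqrt{2H}) .
\]
The jump rate $\lambda+a$ is at most $B+2G$. Its mean is therefore at most $B(3+2\sqrt{2H})=n/T$ at all times.
\end{proof}

For $n$ independent exact samples from $\pi$, the corresponding bound is $B|x|/\sqrt n$.

\subsection{Unbounded Noise}
\label{sec:unbounded}

Gaussian noise, the model used in~\cite{LS16}, admits no bound $L$. The constant rate scheme handles it at the price of a logarithm.

\begin{proposition}\label{prop:constant}
Let Assumption~\ref{ass} hold, and suppose that $\int\exp(|\chi|^2/B_*^2)\,\dd\pi\,\dd K\le2$. Given $n\ge3$ and $0<\epsilon<1$, take $P=I$ and
\[
 1/h=\rho=B_*\log(n/\epsilon) ,\qquad T=nh .
\]
With probability at least $1-\epsilon$, the constant rate scheme started from $m$ coincides on $[0,T]$ with a coupled stationary process of marginal law $m$. That process makes on average at most $2n+2$ force evaluations. For every $f=\pi(f)+\St u_x$, it satisfies
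\[
 \Err_T(f)\le\frac{2B_*|x|\log(n/\epsilon)}{n}+\sqrt{\frac{2V(x)}{n}} .
\]
\end{proposition}

\begin{proof}
Take the process with $\lambda=1/h+(-a-1/h)_+$. Its jump rate $\lambda+a=(1/h+a)_+$ is that of the constant rate scheme. During step A it stops, and selects $\omega$, with intensity
\[
 \lambda K=h^{-1}K+(-a-1/h)_+K .
\]
The constant rate scheme uses only the first of these two mechanisms. The processes can thus be coupled to agree until the second one acts.

Put $\theta=1/B_*$. We have $\int e^{-\theta a}\,\dd m=\int e^{\theta^2|\chi|^2/2}\,\dd\pi\,\dd K\le2$ and $y_+\le e^{\theta y}/(e\theta)$. Hence
\[
 \int(-a-1/h)_+\,\dd m\le B_*e^{-1/(hB_*)}=B_*\epsilon/n\le\epsilon/T .
\]
In particular, $\lambda$ is admissible and $\bar\lambda\le1/h+\epsilon/T$.

The jumps A in $[0,T]$ start from the mean measure $T(\lambda+a)m$. By the proof of Theorem~\ref{thm:invariant}, they end in the mean measure $T\lambda m$. The expected number that end by the second mechanism is therefore $T\int(\lambda-1/h)\,\dd m\le\epsilon$. The remaining claims follow from Theorems~\ref{thm:invariant} and~\ref{thm:error}.
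\end{proof}

For general noise, a term of order $n^{-1/2}$ cannot be avoided. If $\pi=\mathcal{N}(\vartheta,1)$ and the noise is $\mathcal{N}(0,\sigma^2)$, each force evaluation is one noisy observation of $\vartheta$. The minimax error for the mean of $\pi$ from $n$ evaluations is then $\sigma/\sqrt n$. In this example the constant field $u_x=-1$ gives $V(x)=\sigma^2$.

\section{Applications}
\label{sec:applications}

Throughout this section the process starts from $m$. If instead $q_0$ has density at most $C_0$ with respect to $\pi$, the error bounds are multiplied by at most $\sqrt{C_0}$ and the costs by at most $C_0$.

\subsection{Periodic Systems}

Let $U\in C^\infty(\T^d)$. For $f\in H^r$ with $r\ge0$, the field
\begin{equation}\label{eq:vf}
 v_f=\pi^{-1}\nabla\Delta^{-1}\big[\pi\,(f-\pi(f))\big]
\end{equation}
satisfies $\St v_f=f-\pi(f)$. Multiplication by a smooth function is bounded on Sobolev spaces, so $\|v_f\|_{H^{r+1}}\le C\|f\|_{H^r}$.

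\begin{theorem}\label{thm:torus}
Let $U\in C^\infty(\T^d)$ and $|\tilde F|\le L$ for a constant $L$. Use the standard scheme with any fixed $h>0$ and $\rho\ge0$, and let $T\ge1$. In each case below the mean number of force evaluations is at most $CT$, and $C$ does not depend on $f$ or $T$.
\begin{enumerate}
\item[(a)] For the Fourier family and every $f\in H^{s-1}$,
\[
 \Err_T(f)\le\frac{C\|f\|_{H^{s-1}}}{T}+\Big(\frac{2}{\rho T}\int v_f^T\Sigma\,v_f\,\dd\pi\Big)^{1/2} .
\]
One may take $P=I$. For a clean gradient the last term is absent, and one may take $\rho=0$.
\item[(b)] Suppose that the gradient is clean, that $\rho>0$, and that $P$ has a spectral gap. Fix $0\le r_0<d/2$. There is a family of at most $CT$ trigonometric fields, depending only on $d$, $r_0$, and $T$, such that
\[
 \Err_T(f)\le C\|f\|_{H^r}\,T^{-1/2-r/d}
 \qquad\text{for all }0\le r\le r_0\text{ and }f\in H^r .
\]
\end{enumerate}
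\end{theorem}

\begin{proof}
For (a), apply Theorem~\ref{thm:error} with $u_x=v_f$ and $|x|=\|v_f\|_{H^s}$. The cost follows from Theorem~\ref{thm:invariant} and~\eqref{eq:rate}.

For (b), put $M=T^{1/d}$ and take the fields
\[
 M^{r_0-d/2}\langle k\rangle^{-1-r_0}\phi_k\varepsilon_i ,
 \qquad \langle k\rangle\le M ,\quad 1\le i\le d .
\]
Since $2r_0<d$,
\[
 b_0^2+b_1^2\le CM^{2r_0-d}\sum_{\langle k\rangle\le M}\langle k\rangle^{-2r_0}\le C ,
\]
so $\bar\lambda$ is bounded uniformly in $T$. Let $u_x$ be the truncation of $v_f$ to the frequencies $\langle k\rangle\le M$. Then
\[
 |x|^2=M^{d-2r_0}\sum_{\langle k\rangle\le M}\langle k\rangle^{2+2r_0}|(v_f)_k|^2
 \le M^{d-2r}\|v_f\|_{H^{r+1}}^2
\]
and
\[
 \|f-\pi(f)-\St u_x\|_{L^2(\pi)}\le C\|v_f-u_x\|_{H^1}\le CM^{-r}\|v_f\|_{H^{r+1}} .
\]
Both nonzero terms of~\eqref{eq:main} are thus at most $C\|f\|_{H^r}M^{-r}T^{-1/2}$.
\end{proof}

In (b), one may take for $P$ a random walk Metropolis step with a wrapped Gaussian proposal. The exponent $1/2+r/d$ is that of Bakhvalov's lower bound for all randomized integration rules that use $n$ values of $f$~\cite{Nov88}.

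\subsection{General Observables and Stein Discrepancy}

For a clean gradient, the kernel Stein discrepancy of the trajectory is
\[
 \mathrm{KSD}_T=\Big|\frac1T\int_0^T\chi(q_t)\,\dd t\Big| .
\]
It is the largest error over all observables $\St u_x$ with $|x|\le1$. Let $(\sigma_j)$ be the eigenvalues of the operator $\int\chi\otimes\chi\,\dd\pi$ on $\ell^2$. Their sum is finite by Assumption~\ref{ass}.

\begin{theorem}\label{thm:zero}
Use the standard scheme with the Fourier family on $\T^d$ or the Gaussian kernel family on $\R^d$. Suppose that the gradient is clean, that $\rho>0$, and that $P$ has a spectral gap $\delta>0$. Then
\[
 \lim_{T\to\infty}T\,\Err_T(f)^2=0\qquad\text{for every }f\in L^2(\pi) ,
\]
and
\[
 \E\,\mathrm{KSD}_T^2\le\sum_j\min\Big\{\frac{4}{T^2},\,\frac{2\sigma_j}{\rho\delta T}\Big\}=o(1/T) .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:error}, for every $x\in\ell^2$,
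\[
 \limsup_{T\to\infty}T\,\Err_T(f)^2\le\frac{2}{\rho\delta}\|f-\pi(f)-\St u_x\|_{L^2(\pi)}^2 .
\]
It therefore suffices to show that any $g\in L^2(\pi)$ orthogonal to all the $\St u_x$ is constant.

The functions $g\pi$ and $g\pi F$ are integrable. Consider the distribution $w=g\pi F-\nabla(g\pi)$. On the torus, orthogonality says that all Fourier coefficients of $w$ vanish. On $\R^d$, testing with the fields $e^{-|\cdot-y|^2/2}\varepsilon_i\in\mathcal{H}$ shows that the convolution of $w$ with a Gaussian vanishes, and hence so does its Fourier transform. In both cases $w=0$.

Thus $\int g\dv(\pi v)\,\dd q=0$ for all smooth compactly supported $v$, and by approximation for all $v\in C_c^1$. Since $\pi$ is positive and $C^1$, the field $\pi v$ ranges over all of $C_c^1$. Hence $\nabla g=0$.

For the second claim, let $(x^j)$ be an orthonormal basis of eigenvectors. Then
\[
 \E\,\mathrm{KSD}_T^2=\sum_j\Err_T(\St u_{x^j})^2 ,
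 \qquad \|\St u_{x^j}\|_{L^2(\pi)}^2=\sigma_j .
\]
Apply~\eqref{eq:main} to each term, once with $x=x^j$ and once with $x=0$. The resulting sum is $o(1/T)$ by dominated convergence.
\end{proof}

\subsection{Bayesian Inference with Subsampled Data}

Suppose that $F=N^{-1}\sum_{i=1}^NF_i$, that $K$ is uniform on $\{1,\dots,N\}$, and that $\tilde F(q,i)=F_i(q)$. Theorem~\ref{thm:torus}(a) then contains a term of order $T^{-1/2}$. In this setting, however, the index is observed. Further thermostat variables can record where each datum has been used, and this removes the term.

To the Fourier family we add variables $\eta_{i,k}$, for $1\le i\le N$ and $k\in\mathbb{Z}^d$. They carry the zero vector field and the control laws
\[
 \chi_{i,k}(q,\omega)=\big(\mathbf{1}_{\{\omega=i\}}-1/N\big)\langle k\rangle^{-s}\phi_k(q) .
\]
Put $w_i=\sum_k\eta_{i,k}\langle k\rangle^{-s}\phi_k$ and $\bar w=N^{-1}\sum_iw_i$. Then
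\begin{equation}\label{eq:a-data}
 a=\dv u_\xi+F_\omega\cdot u_\xi+w_\omega-\bar w .
\end{equation}
We use the rate
\[
 \lambda=1/h+|\dv u_\xi|+L|u_\xi|+|w_\omega-\bar w| .
\]
It depends on the index but not on the force. Each step therefore evaluates exactly one $F_i$.

\begin{theorem}\label{thm:data}
Let $U$ and $F_1,\dots,F_N$ be smooth on $\T^d$, with $|F_i|\le L$. Fix $h>0$ and take $\rho=0$. Up to time $T$, the extended scheme evaluates on average at most $1+CT$ of the terms $F_i$. For every $f\in H^{s-1}$,
\[
 \Err_T(f)\le\frac{C\|f\|_{H^{s-1}}}{T}\Big(1+\sum_{i=1}^N\|F_i-F\|_{H^s}^2\Big)^{1/2} .
\]
The constant $C$ depends only on $d$, $s$, $U$, $L$, and $h$.
\end{theorem}

\begin{proof}
The series $w_i$ converge uniformly almost surely, and $w_\omega-\bar w$ has mean zero under $K$. The new control laws are uniformly bounded in $\ell^2$. Assumption~\ref{ass} therefore holds.

For each $(q,\omega)$, the variable $w_\omega-\bar w$ has variance at most $\sum_k\langle k\rangle^{-2s}\phi_k(q)^2$ under $\gamma$. Thus $\lambda$ is admissible, with $\bar\lambda$ bounded independently of $N$. Theorem~\ref{thm:invariant} gives the cost.

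Choose $x$ so that the corresponding field is $v_f$ from~\eqref{eq:vf} and the corresponding scalar functions are $w_i=-(F_i-F)\cdot v_f$. Then $\bar w=0$, and~\eqref{eq:a-data} gives
\[
 x\cdot\chi=\St v_f=f-\pi(f)\qquad\text{for every }\omega .
\]
Only the first term of~\eqref{eq:main} remains, with
\[
 |x|^2=\|v_f\|_{H^s}^2+\sum_{i=1}^N\|(F_i-F)\cdot v_f\|_{H^s}^2 .
\]
Since $s>d/2$, the space $H^s$ is an algebra, and the bound follows.
\end{proof}

If the $F_i$ are bounded in $H^s$, the error after $n$ evaluations of single terms is $O(\sqrt N/n)$. For the same work with full gradients, Theorem~\ref{thm:torus}(a) gives $O(N/n)$.

\section{Conclusions}
\label{sec:conclusions}

A thermostat variable is a running sum of its control law, and a stationary distribution for that variable bounds the sum. We have given a splitting method which keeps this property for infinitely many control laws at once, with one force evaluation per step. Given a bound on the force, the method is exact at every stepsize and for every unbiased noise law. For smooth periodic systems, time averages of smooth observables converge at the rate $1/n$, both with clean gradients and with subsampled finite datasets.

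The results have three limitations. First, the norm $|x|$ of the field that represents an observable can be exponentially large in the dimension or in the height of an energy barrier. The method changes the exponent of $n$, but it does not remove metastability. Second, we have counted only force evaluations. The work on the auxiliary variables grows with the size of the family and, in Theorem~\ref{thm:data}, with $N$. An implementation would use a finite family, to which Theorems~\ref{thm:invariant} and~\ref{thm:error} apply unchanged. Third, we have neither analyzed a numerical solver for step A nor carried out experiments. The natural setting in which to test the method is one with few variables and expensive forces, as in multiscale models.

\begin{thebibliography}{99}\small

\bibitem{AMM23} A.~Agazzi, J.~C. Mattingly, and O.~Melikechi. Random splitting of fluid models: unique ergodicity and convergence. \emph{Comm. Math. Phys.}, 401, 2023.

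\bibitem{BLO12} F.~Bach, S.~Lacoste-Julien, and G.~Obozinski. On the equivalence between herding and conditional gradient algorithms. In \emph{ICML}, 2012.

\bibitem{BCG15} M.~Bena\"im, I.~Ciotir, and C.-E. Gauthier. Self-repelling diffusions via an infinite dimensional approach. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 3, 2015.

\bibitem{BG17} M.~Bena\"im and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. \emph{Probab. Theory Related Fields}, 169, 2017.

\bibitem{BFR19} J.~Bierkens, P.~Fearnhead, and G.~Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 47, 2019.

\bibitem{Bog98} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BVD18} A.~Bouchard-C\^ot\'e, S.~J. Vollmer, and A.~Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

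\bibitem{CCDR26} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

\bibitem{CMGBO18} W.~Y. Chen, L.~Mackey, J.~Gorham, F.-X. Briol, and C.~J. Oates. Stein points. In \emph{ICML}, 2018.

\bibitem{CWS10} Y.~Chen, M.~Welling, and A.~Smola. Super-samples from kernel herding. In \emph{UAI}, 2010.

\bibitem{Dav93} M.~H.~A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem{Ding14} N.~Ding, Y.~Fang, R.~Babbush, C.~Chen, R.~D. Skeel, and H.~Neven. Bayesian sampling using stochastic gradient thermostats. In \emph{NIPS}, 2014.

\bibitem{DHE23} V.~Doshi, J.~Hu, and D.~Y. Eun. Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. In \emph{ICML}, 2023.

\bibitem{DFGR19} R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich, and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}, 174, 2019.

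\bibitem{HSR20} L.~Hodgkinson, R.~Salomone, and F.~Roosta. The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266, 2020.

\bibitem{JL11} A.~Jones and B.~Leimkuhler. Adaptive stochastic methods for sampling driven molecular systems. \emph{J. Chem. Phys.}, 135, 2011.

\bibitem{KLO12} T.~Komorowski, C.~Landim, and S.~Olla. \emph{Fluctuations in Markov Processes}. Springer, 2012.

\bibitem{KBB90} D.~Kusnezov, A.~Bulgac, and W.~Bauer. Canonical ensembles from chaos. \emph{Ann. Physics}, 204, 1990.

\bibitem{LZ21} H.~Lam and H.~Zhang. Doubly robust Stein-kernelized Monte Carlo estimator: simultaneous bias-variance reduction and supercanonical convergence. arXiv:2110.12131, 2021.

\bibitem{LSS20} B.~Leimkuhler, M.~Sachs, and G.~Stoltz. Hypocoercivity properties of adaptive Langevin dynamics. \emph{SIAM J. Appl. Math.}, 80, 2020.

\bibitem{LS16} B.~Leimkuhler and X.~Shang. Adaptive thermostats for noisy gradient systems. \emph{SIAM J. Sci. Comput.}, 38, 2016. arXiv:1505.06889.

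\bibitem{LL17} Q.~Liu and J.~D. Lee. Black-box importance sampling. In \emph{AISTATS}, 2017.

\bibitem{LSS22} Y.~P. Liu, A.~Sah, and M.~Sawhney. A Gaussian fixed point random walk. In \emph{ITCS}, 2022.

\bibitem{Nov88} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{OCBG19} C.~J. Oates, J.~Cockayne, F.-X. Briol, and M.~Girolami. Convergence rates for a class of estimators based on Stein's method. \emph{Bernoulli}, 25, 2019.

\bibitem{OGC17} C.~J. Oates, M.~Girolami, and N.~Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. Ser. B}, 79, 2017.

\bibitem{OT05} A.~B. Owen and S.~D. Tribble. A quasi-Monte Carlo Metropolis algorithm. \emph{Proc. Natl. Acad. Sci. USA}, 102, 2005.

\bibitem{SS21} I.~Sekkat and G.~Stoltz. Quantifying the mini-batching error in Bayesian inference for adaptive Langevin dynamics. arXiv:2105.10347, 2021.

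\bibitem{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem{TTV12} P.~Tarr\`es, B.~T\'oth, and B.~Valk\'o. Diffusivity bounds for 1D Brownian polymers. \emph{Ann. Probab.}, 40, 2012.

\bibitem{WT11} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{ICML}, 2011.

\bibitem{YWLK26} X.~Ye, Y.~Wang, G.~Lin, and C.~X. Kong. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923, 2026.

\end{thebibliography}

\end{document}
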